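\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[title]{appendix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Learning Hopfield Networks without Spurious Memories:
Sufficient and Necessary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how many random patterns a Hopfield network can store if no other state
may be a fixed point. We consider the classical model, with $n$ binary neurons, pairwise
weights, no self-connections and no hidden units, and we show that the answer is $\Theta(n)$.
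A symmetric network, computable in polynomial time, has $n-O(1)$ patterns and their negatives
as its only local minima. For every $\alpha<1$, an asymmetric network stores $\alpha n$
patterns with no spurious fixed point, corrects a constant fraction of adversarial errors,
and reaches a stored pattern from every state under random-order updates.
Without error correction, $(8/7-o(1))n$ patterns can be stored with no spurious fixed point.
On the other hand, Cover's classical bound rules out more than $(2+o(1))n$.
\end{abstract}

\section{Introduction and Related Work}
The Hopfield network \cite{hopfield} is the standard model of \emph{associative memory}.
Patterns are stored as fixed points of a network of threshold neurons, and are recalled by
running the network from a corrupted input. Its best-known defect is the presence of
\emph{spurious memories}: fixed points that were never stored. Under the Hebb rule there are
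exponentially many \cite{kp,bruck}, and large families are known explicitly \cite{gayrard}.

Attempts to remove them go back to the unlearning procedure of Hopfield, Feinstein and Palmer
\cite{unlearning}. The \emph{projection rule} \cite{pgd,ks} makes up to about $n$ patterns into
ground states. Odlyzko \cite{odlyzko} and Kahn, Koml\'os and Szemer\'edi \cite{kks} proved that
it has no other ground states for up to $n-O(1)$ random patterns. Irmatov \cite{irmatov} and
Xie \cite{xie} reached the sharp value $n-1$. These theorems concern \emph{global} minima of
the energy. The dynamics stop at \emph{local} minima, and a first-moment calculation indicates
that the projection rule has exponentially many \cite{ka}. Convex training \cite{mpf} makes the
patterns stable but does not control the other states. Recently Ruz \cite{ruz} trained a
$13$-neuron network against spurious fixed points by enumerating all of its states, and Neary
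\cite{neary} stated the design of a network with exactly the prescribed fixed points as a
mechanism design problem. To our knowledge, it was not known whether a linear number of random
patterns can be stored without spurious memories by any choice of weights.

In this paper we prove that they can. We take our exactness criterion and a margin argument from the work of Ghoshal and Honorio
\cite{gh} on learning the linear influence games of \cite{irfan,ho}, whose pure equilibria are
the fixed points of a threshold network. Their idea is that the object to be learned is the
\emph{equilibrium set}, since the data do not identify the weights. They fit each player by a
separate regression, and use a payoff margin to turn an $\ell_1$ error bound into an exact
statement about equilibria. They assume that a suitable game exists. Here we must build one.
We move the parameters in
directions that leave every pattern stable, until every other state violates equilibrium by a
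margin.

Finally, several of our ingredients have precedents. The orthogonal complement of the patterns
was used to reduce spurious states and to shape basins in \cite{lmp,vpps}. High thresholds were
proposed against spurious states in \cite{bds}, and asymmetric weights in
\cite{hgs,parisi,scd}. Summing payoffs over the deviating players is the monotonicity argument
of Rosen \cite{rosen}, and our proof of Lemma~\ref{lem:span} follows the method of Rudelson and
Vershynin \cite{rv}. What we add are constructions in which \emph{every} unwanted state is
provably unstable.

\section{Preliminaries}
We write $\Norm{\cdot}$ for the Euclidean and spectral norms, $d(\cdot,\cdot)$ for Hamming
distance, and $W_{TT}$ for the principal submatrix indexed by $T$.
``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

\subsection{Hopfield Networks as Linear Influence Games}
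A \emph{network} is a pair $(W,b)\in\R^{n\times n}\times\R^n$ with $W_{ii}=0$ for all $i$.
In the state $x\in\{-1,1\}^n$, neuron $i$ has \emph{field} $h_i(x)=(Wx-b)_i$ and \emph{payoff}
$u_i(x)=x_ih_i(x)$. When it is updated, it flips if and only if $u_i(x)<0$. The fixed points
are therefore the pure Nash equilibria
\[
\NE(W,b)=\{x : u_i(x)\ge0\text{ for all }i\}.
\]
A \emph{sweep} updates every neuron once, in some order. A \emph{round} is either a sweep or a
simultaneous update of all neurons. If $W$ is symmetric, flipping neuron $i$ changes the energy
$-\frac12x^TWx+b^Tx$ by $2u_i(x)$, so the fixed points are its local minima.
The \emph{distance} between two networks is
$\max_i\big(\sum_j|W_{ij}-\widehat W_{ij}|+|b_i-\widehat b_i|\big)$.

\subsection{Random Sign Vectors}
Apart from textbook inequalities, we use two results.

\begin{fact}[\cite{baiyin}]\label{fact:sv}
Fix $\alpha\in(0,1)$ and let $\sigma=(1-\sqrt\alpha)/2$. If $\Xi$ is an $n\times P$ matrix of
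independent uniform signs with $P\le\alpha n$, then w.h.p.\
$\sigma\sqrt n\Norm a\le\Norm{\Xi a}\le2\sqrt n\Norm a$ for all $a\in\R^P$.
\end{fact}

\begin{fact}[\cite{odlyzko,kks}]\label{fact:span}
There is an absolute constant $C_0\ge1$ such that, for $P\le n-C_0$, the span of $P$
independent uniform vectors in $\{-1,1\}^n$ contains a sign vector other than these vectors
and their negatives with probability $O(n^3(3/4)^n)$.
\end{fact}

\section{Problem Formulation}
We are given patterns $\xi^1,\dots,\xi^P\in\{-1,1\}^n$, which form the columns of a matrix
$\Xi$. As usual, the set of \emph{memories} is $\M=\{\pm\xi^1,\dots,\pm\xi^P\}$.
A network \emph{stores $\M$ exactly}, with gap $\gamma>0$, if
\[
\min_iu_i(x)\ge\gamma\quad(x\in\M),\qquad\qquad\min_iu_i(x)\le-\gamma\quad(x\notin\M).
\]
Such a $\gamma$ exists precisely when $\NE(W,b)=\M$ and no neuron is indifferent at a memory.

A network \emph{corrects $r$ errors} if, whenever $\xi\in\M$ and $d(x,\xi)\le r$, every round
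takes $x$ to a state within distance $d(x,\xi)/2$ of $\xi$. Recall is then perfect after
$\lfloor\log_2n\rfloor+1$ rounds, even if an adversary chooses the errors and the order of each
sweep. Our goal is to find how large $P$ can be for exact storage, and whether exact storage is
compatible with correcting $\Omega(n)$ errors.

\section{Method and Results}
\subsection{Assumptions}
We use the standard model for capacity questions.

\begin{assumption}
The patterns are independent and uniform on $\{-1,1\}^n$, and $1\le P=O(n)$.
\end{assumption}

By a union bound, w.h.p.\ any two of the $2P$ signed patterns differ in more than six
coordinates. We use this without further comment. The load $\alpha$ is always fixed, constants
may depend on it, and $n$ is large. For $\alpha<1$ we put $\kappa=(1-\alpha)/2$.

\subsection{Method}
Let $Q$ be the orthogonal projection onto the orthogonal complement of the span of the
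patterns. Let $D$ be its diagonal part, with entries $q_i$, and let $S=D-Q$. The network
$(S,0)$ is the projection rule without self-connections. When $q_i>0$, the $i$-th row of $S$ is
$q_i$ times the minimum-norm least-squares regression of $x_i$ on the other coordinates over
the patterns. It is thus the square-loss analogue of the playerwise fit of \cite{gh}.
At every memory, neuron $i$ has payoff $q_i$.

We modify this fit in two ways. The \emph{tilted network} changes only the thresholds:
\begin{equation}\label{eq:tilt}
W=S,\qquad b=-(D-\gamma I)\xi^1 .
\end{equation}
The \emph{skewed network} adds a zero-sum game that is invisible at the memories:
\begin{equation}\label{eq:skew}
W=S+LA,\qquad b=0,\qquad A=QGQ .
\end{equation}
Here $L>0$ is a constant, and $G$ is antisymmetric with independent $N(0,1/n)$ entries above
the diagonal, independent of the patterns. Since $A$ is antisymmetric, its diagonal is zero.

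The next lemma is the margin argument of \cite{gh}. We require the margin at non-equilibria as
well as at equilibria.

\begin{lemma}\label{lem:margin}
If two networks are at distance at most $\gamma/2$, their fields differ by at most $\gamma/2$
at every neuron and state. If one of them stores $\M$ exactly with gap $\gamma$, the other does
so with gap $\gamma/2$.
\end{lemma}
\begin{proof}
Apply H\"older's inequality with $\Norm x_\infty=1$.
\end{proof}

\subsection{Sufficient Conditions}
We first show that $Q$ is nearly a multiple of the identity on sparse vectors, and that states
far from $\M$ are far from the span of $\M$. We then turn these facts into negative payoffs,
first for the tilted network and then for the skewed one. A separate construction handles
$P>n$. Proofs that are not given here are in Appendix~\ref{app}.

\subsubsection{Eigenvalues of the Projection and Distance to the Span}
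\begin{lemma}\label{lem:sparse}
Let $P\le\alpha n$ with $\alpha<1$, and put $\beta=1-P/n$ and $B_0=72+2/\sigma^2$.
W.h.p., for all nonempty $T\subseteq[n]$,
\[
\Norm{Q_{TT}-\beta I}\le B_0(|T|/n)^{1/5},\qquad
\Norm{S_{TT}}\le2B_0(|T|/n)^{1/5},\qquad
\Norm{A_{TT}}\le10(|T|/n)^{1/5}.
\]
Moreover $\Norm G\le10$ w.h.p.
\end{lemma}

Define $\delta_0$ by $B_0\delta_0^{1/5}=(1-\alpha)/8$. Since $\beta\ge1-\alpha$, the lemma gives
\begin{equation}\label{eq:near}
\tfrac78\beta I\preceq Q_{TT}\preceq\tfrac98\beta I\quad\text{for }|T|\le\delta_0n,
\qquad\text{and in particular }\kappa\le q_i\le\tfrac98\beta .
\end{equation}
The following lemma is a quantitative form of Odlyzko's theorem.

\begin{lemma}\label{lem:span}
For every $\alpha<1$ there is $c_1>0$ such that, if $P\le\alpha n$, then w.h.p.\
$x^TQx\ge c_1\,d(x,\M)$ for all $x\in\{-1,1\}^n$.
\end{lemma}

The bounds of Lemma~\ref{lem:sparse} also yield error correction.

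\begin{lemma}\label{lem:basin}
Suppose that $\Norm{W_{TT}}\le B(|T|/n)^{1/5}$ for all $T$, and that all payoffs of $(W,b)$ at
all memories are at least $\gamma>0$. Then every network within distance $\gamma/2$ of $(W,b)$
corrects $(\gamma/(100B))^5n$ errors.
\end{lemma}

\subsubsection{Symmetric Networks}
The next lemma is deterministic, and holds for any positive semidefinite matrix $Q$.

\begin{lemma}\label{lem:tilt}
Let $Q\succeq0$ have diagonal part $D$, with entries $q_i$. Let $\xi$ be a state and
$0<\gamma\le\min_iq_i$. Consider the network $W=D-Q$, $b=-(Q+D-\gamma I)\xi$. Let $x$ be a
state and $z=x-\xi$. If $Qz=0$, then $\min_iu_i(x)\ge\gamma$. If $z^TQz\ge4\gamma n$, then
$\min_iu_i(x)\le-\gamma$.
\end{lemma}
\begin{proof}
The field is $h(x)=-Qz+D(x+\xi)-\gamma\xi$. With $T=\{i:x_i\ne\xi_i\}$, this gives
\[
u_i(x)=\gamma-x_i(Qz)_i\quad(i\in T),\qquad u_i(x)=2q_i-\gamma-x_i(Qz)_i\quad(i\notin T).
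\]
The first claim follows. The vector $z$ equals $2x$ on $T$ and vanishes elsewhere, so
\[
\sum_{i\in T}u_i(x)=\gamma|T|-\tfrac12z^TQz .
\]
If $z^TQz\ge4\gamma n$, then $T$ is nonempty and this sum is at most $-\gamma|T|$.
\end{proof}

Intuitively, the thresholds pull every neuron toward $\xi$, almost strongly enough to dislodge
the memories. The neurons that resist the pull have a total payoff of only $\gamma|T|$ to
spend, and leaving the span costs more than that. With our projection $Q$ and $\xi=\xi^1$, the
network of the lemma is \eqref{eq:tilt}, and $z^TQz=x^TQx$.

\begin{theorem}\label{thm:sym}
If $P\le n-C_0$, then w.h.p.\ the symmetric network \eqref{eq:tilt} with $\gamma=n^{-n}/4$
stores $\M$ exactly. It is computable from the patterns in polynomial time.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:span}, w.h.p.\ every state $x\notin\M$ lies outside the span. Choose a basis
of the span among the patterns. Then $x^TQx$ is the Gram determinant of this basis together
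with $x$, divided by the Gram determinant of the basis. The numerator is a positive integer,
and the denominator is at most $n^{n-1}$ by Hadamard's inequality. Hence $x^TQx\ge4\gamma n$.
Applying this to $\xi^1$ with its $i$-th coordinate flipped gives $4q_i\ge4\gamma n$.
Lemma~\ref{lem:tilt} now applies to every state. The parameters are obtained by rational linear
algebra.
\end{proof}

\begin{remark}
With \cite{irmatov,xie} in place of Fact~\ref{fact:span}, the same proof covers $P\le n-1$.
The negatives can also be removed. Let $Q$ project onto the orthogonal complement of the
vectors $\xi^\mu-\xi^1$, and take $\xi=\xi^1$ and $\gamma=(4n)^{-n}$ in Lemma~\ref{lem:tilt}.
By the same determinant bound, the fixed points are the sign vectors in the affine hull of the
patterns. The patterns are w.h.p.\ linearly independent \cite{kks}, so these are
$\xi^1,\dots,\xi^P$ alone.
\end{remark}

At a load bounded away from one, we can afford a much larger $\gamma$.

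\begin{theorem}\label{thm:robust}
Let $P\le\alpha n$ with $\alpha<1$. W.h.p., for every $\gamma\in(0,\kappa]$, every network
within distance $\gamma/2$ of \eqref{eq:tilt} has the following properties.
\begin{enumerate}
\item[(a)] All payoffs at all memories are positive, and $(\gamma/(200B_0))^5n$ errors are
corrected.
\item[(b)] Every fixed point $x$ satisfies $d(x,\M)<4\gamma n/c_1$.
\end{enumerate}
In particular, the storage is exact for $\gamma=c_1/(4n)$.
\end{theorem}
\begin{proof}
By \eqref{eq:near} and Lemma~\ref{lem:tilt}, the payoffs of \eqref{eq:tilt} at the memories are
at least $\gamma$. Lemmas~\ref{lem:margin}, \ref{lem:sparse} and~\ref{lem:basin} give (a).
If $d(x,\M)\ge4\gamma n/c_1$, then $x^TQx\ge4\gamma n$ by Lemma~\ref{lem:span}.
Lemmas~\ref{lem:tilt} and~\ref{lem:margin} then give a negative payoff at $x$.
\end{proof}

Thus, for every $\varepsilon>0$, a symmetric network corrects $\Omega(n)$ errors and has all its
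local minima within $\varepsilon n$ of a memory. Switching the thresholds once during recall
removes the $\varepsilon$.

\begin{corollary}\label{cor:two}
Let $P\le\alpha n$ with $\alpha<1$. There is $\rho>0$ such that w.h.p.\ there are a symmetric
$\widehat W$ and thresholds $\widehat b$, with $O(\log n)$ bits per entry, for which the
following holds. Run $\lfloor\log_2n\rfloor+1$ sweeps of $(\widehat W,0)$, and then run sweeps
of $(\widehat W,\widehat b)$. Every input reaches a memory after $O(n^3)$ flips. Every input
within $\rho n$ of a memory reaches that memory.
\end{corollary}
\begin{proof}
Take $\gamma=c_1/(4n)$ and round the entries of \eqref{eq:tilt}, symmetrically, to the nearest
multiples of $\gamma/n$. This moves the network by at most $\gamma/2$. The network $(S,0)$ has
payoffs at least $\kappa$ at the memories, so by Lemma~\ref{lem:basin} the first stage corrects
$\rho n$ errors, with $\rho=(\kappa/(200B_0))^5$. The second network stores $\M$ exactly by
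Theorem~\ref{thm:robust}. Its energy is $O(n)$ in absolute value, because $\Norm S\le1$ and
$\Norm b_\infty\le1$. Each flip lowers the energy by at least $2\gamma/n$.
\end{proof}

\subsubsection{Asymmetric Networks}
With asymmetric weights, a single fixed network achieves both goals. We first show that the
zero-sum term produces large fields at every state far from $\M$.

\begin{lemma}\label{lem:skew}
For every $\alpha<1$ there is $c_2>0$ such that, if $P\le\alpha n$, then w.h.p.\
$\sum_{i\in T}|(Ax)_i|\ge c_2n$ for all states $x$ with $d(x,\M)>\delta_0n$ and all $T$ with
$|T|>\delta_0n$.
\end{lemma}
\begin{proof}
Fix patterns for which \eqref{eq:near} and Lemma~\ref{lem:span} hold. Fix $x$ and $T$, and let
$v=Qx$, so that $\Norm v^2\ge c_1\delta_0n$. The vector $Gv$ is centered Gaussian with
covariance $(\Norm v^2I-vv^T)/n$. Hence $Ax=QGv$ has covariance $(\Norm v^2/n)Q'$, where
$Q'=Q-vv^T/\Norm v^2$ is an orthogonal projection.

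The eigenvalues of $Q'_{TT}$ lie in $[0,1]$. Their sum is at least
$\kappa\delta_0n-1\ge2\nu n$, where $\nu=\kappa\delta_0/3$. So $k\ge\nu n$ of them are at least
$\nu$. The projection of $(Ax)_T$ on the corresponding eigenvectors has density at most
$(2\pi s^2)^{-k/2}$, where $s^2=c_1\delta_0\nu$. A $k$-dimensional ball of radius $t\sqrt n$ has
volume at most $(2\pi et^2n/k)^{k/2}$. For small $t$, therefore, $(Ax)_T$ lies in any given ball
of radius $t\sqrt n$ with probability at most $(et^2/(\nu s^2))^{\nu n/2}$.

The set $\{y\in\R^T:\Norm y_1\le tn\}$ is covered by $2^n\binom{2n}n\le8^n$ such balls, as one
sees by rounding each coordinate toward zero to a multiple of $t$. There are at most $4^n$
pairs $(x,T)$. The failure probability is thus at most $32^n(et^2/(\nu s^2))^{\nu n/2}$, which
tends to zero for a small enough constant $t=c_2$.
\end{proof}

We can now state our main result.

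\begin{theorem}\label{thm:main}
For every $\alpha<1$ there are $L,\rho>0$ such that the following holds w.h.p.\ for
$P\le\alpha n$. Every network within distance $\kappa/2$ of \eqref{eq:skew}
\begin{enumerate}
\item[(a)] stores $\M$ exactly, with gap $\kappa/2$;
\item[(b)] corrects $\rho n$ errors;
\item[(c)] has, for every state $x$ and every memory $\xi$ nearest to $x$, a sweep that takes
$x$ to $\xi$.
\end{enumerate}
Consequently, under sweeps in independent uniformly random orders, it reaches a memory from
every state almost surely.
\end{theorem}
\begin{proof}
Put $L=4/c_2$. Since $A$ vanishes on $\M$, the payoffs of \eqref{eq:skew} at the memories are
$q_i\ge\kappa$. Lemmas~\ref{lem:sparse} and~\ref{lem:basin}, with $B=2B_0+10L$, give (b).

Let $x\notin\M$, let $\xi$ be a nearest memory, and put $z=x-\xi$ and $T=\{i:x_i\ne\xi_i\}$.
We claim that, in the network \eqref{eq:skew},
\begin{equation}\label{eq:claim}
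u_i(x)\le-\kappa\quad\text{for some }i\in T .
\end{equation}
Write $g_i=x_i(Ax)_i$. Since $A\xi=0$ and $A$ is antisymmetric,
\begin{equation}\label{eq:zero}
\sum_{i\in T}g_i=\tfrac12z^TAz=0 .
\end{equation}
Suppose first that $|T|\le\delta_0n$. By \eqref{eq:zero}, \eqref{eq:near} and $\Norm z^2=4|T|$,
\[
\sum_{i\in T}u_i(x)=\sum_{i\in T}q_i-\tfrac12z^TQz
\le\big(\tfrac98-\tfrac{14}8\big)\beta|T|\le-\kappa|T| .
\]
Suppose next that $|T|>\delta_0n$, and let $N=\{i\in T:g_i<0\}$. By \eqref{eq:zero} and
Lemma~\ref{lem:skew}, $\sum_{i\in N}g_i\le-c_2n/2$. Also $\Norm{Sx}_1\le n$, because
$\Norm S\le1$. Hence
\[
\sum_{i\in N}u_i(x)\le n-Lc_2n/2=-n .
\]
In both cases \eqref{eq:claim} follows, and Lemma~\ref{lem:margin} gives (a).

For (c), update the neuron provided by \eqref{eq:claim}. By Lemma~\ref{lem:margin} it flips in
the perturbed network too. The distance to $\xi$ drops by one and no distance drops by more, so
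$\xi$ is still a nearest memory. Repeating this step reaches $\xi$ and updates no neuron twice.
The remaining updates of the sweep change nothing. Finally, by (c), each random sweep ends at a
memory with probability at least $1/n!$, whatever its starting state.
\end{proof}

\begin{remark}
The last statement excludes every other recurrent class of the random-order dynamics, so the
spurious fixed points have not been traded for traps of another kind. The gap is a constant,
so $O(\log n)$ bits per weight suffice. We do not claim fast convergence from states outside
the basins in (b).
\end{remark}

The gap also lets us learn the network without seeing a clean pattern. We use the local noise
model of \cite{ho,gh} with equal rates. Each observation is a uniformly chosen pattern whose
bits are flipped independently with probability $(1-\tau)/2$, where $0<\tau\le1$.

\begin{corollary}\label{cor:noisy}
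Let $P\le\alpha n$ with $\alpha<1$. Given $m$ independent observations, let $\widehat Q$ project
onto the bottom $n-P$ eigenvectors of their second-moment matrix. If
$m\ge C\tau^{-4}nP\log n$ for a constant $C=C(\alpha)$, then w.h.p.\ the network
\eqref{eq:skew} built from $\widehat Q$ satisfies the conclusions of Theorem~\ref{thm:main}.
\end{corollary}

\subsubsection{Storing More Patterns than Neurons}
For $P\ge n$ the patterns w.h.p.\ span $\R^n$. Then $Q=0$ and both constructions collapse.
Nevertheless $n$ is not the limit of exact storage, because different neurons can test
membership in the spans of different \emph{subsets} of the patterns. We need a version of
Cover's counting argument \cite{cover} that does not assume general position.

\begin{lemma}\label{lem:cover}
Fix $\varepsilon>0$. Let $N\le3k$, and let $Y\subseteq\R^k$ be a subspace with
$\dim Y\ge N/2+\varepsilon k$. Let $v_1,\dots,v_N\in\{-1,1\}^k$ and $y_1,\dots,y_N\in\{-1,1\}$
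be independent and uniform. With probability $1-e^{-\Omega(k)}$, some $f\in Y$ satisfies
$y_jf^Tv_j>0$ for all $j$.
\end{lemma}

\begin{theorem}\label{thm:beyond}
If $P\le\alpha n$ with $\alpha<8/7$, then w.h.p.\ some network stores $\M$ exactly.
\end{theorem}
\begin{proof}
Split the neurons into triples, leaving between two and four neurons ungrouped. All thresholds
will be zero. Each of the $O(n)$ events used below fails with exponentially small probability.

\emph{Fields of the triples.} Fix a triple $\Gamma$, and write $x_{-\Gamma}$ for the remaining
coordinates. Let $E$ be the set of patterns that are not constant on $\Gamma$, and let $N=P-|E|$.
For any fixed $\varepsilon>0$ we have $|E|\le3P/4+\varepsilon n$, and so
$|E|+N/2\le7P/8+\varepsilon n$. Let $Y\subseteq\R^{n-3}$ be the orthogonal complement of
$\{\xi_{-\Gamma}:\xi\in E\}$. Since $7\alpha/8<1$, a small $\varepsilon$ gives
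$\dim Y\ge N/2+\Omega(n)$.

Condition on which patterns lie in $E$, and on those patterns. For each of the other $N$
patterns, the common sign on $\Gamma$ and the restriction $\xi_{-\Gamma}$ are independent and
uniform. By Lemma~\ref{lem:cover}, some $f\in Y$ makes $f^T\xi_{-\Gamma}$ nonzero and of that
common sign for all $N$ of them. These $f$ form an open subset of $Y$. We can therefore choose
one that is orthogonal to no sign vector outside $Y^\perp$. By Fact~\ref{fact:span}, applied to
the restrictions of the patterns in $E$,
\begin{equation}\label{eq:test}
f^Tx_{-\Gamma}=0\quad\Longrightarrow\quad x_{-\Gamma}=\xi_{-\Gamma}\text{ for some }\xi\in\M .
\end{equation}
Give all three neurons of $\Gamma$ the same field $f^Tx_{-\Gamma}$. Their payoffs at the
memories are nonnegative.

\emph{Fields of the ungrouped neurons.} Consider the weight vectors that are supported on the
triples and sum to zero on each triple. They form a space of dimension $2n/3-O(1)$, which
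exceeds $P/2$ by $\Omega(n)$. By Lemma~\ref{lem:cover} and scaling, each ungrouped neuron $i$
has such a vector $f_i$ with $\xi_if_i^T\xi>1$ for all $\xi\in\M$. Give it the field $f_i^Tx$.
Then pick two ungrouped neurons $j$ and $l$. Add $x_l$ to the field of $j$, and add $-x_j$ to
the field of $l$. The payoffs at the memories remain positive.

\emph{There are no other equilibria.} Let $x$ be an equilibrium. If $x$ were constant on every
triple, then $u_j(x)=x_jx_l$ and $u_l(x)=-x_jx_l$, and one of these is negative. So $x$ is not
constant on some triple $\Gamma$. Two neurons of opposite signs then share one field, which
must be zero. By \eqref{eq:test}, $x$ agrees with some $\xi\in\M$ outside $\Gamma$. W.h.p.\
every memory is nonconstant on at least two triples, so $x$ is also nonconstant on some
$\Gamma'\ne\Gamma$. In the same way, $x$ agrees with some $\xi'\in\M$ outside $\Gamma'$. Now
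$\xi$ and $\xi'$ differ in at most six coordinates, so they are equal, and $x=\xi$.

\emph{Removing ties.} Since $\alpha<2$, Lemma~\ref{lem:cover}, applied to each neuron, gives a
second network whose payoffs at all memories are positive. Add a small positive multiple of it
to our network. All payoffs at the memories become positive. By Lemma~\ref{lem:margin}, each of
the finitely many other states keeps a negative payoff.
\end{proof}

\subsection{Necessary Conditions}
The matching order of growth follows from Cover's classical bound, which we recall.

\begin{proposition}[\cite{cover}]\label{prop:upper}
If $P\ge\alpha n$ with $\alpha>2$, then w.h.p.\ no network stores $\M$ exactly.
\end{proposition}
\begin{proof}
The field of neuron $1$ is an affine function of the other coordinates, with $n$ parameters.
On $P$ given points, such functions realize at most $2\sum_{j<n}\binom{P-1}j$ strict sign
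patterns. The signs $\xi^\mu_1$ are uniform and independent of the other coordinates. They are
therefore realized with probability at most $\Pr\{\mathrm{Bin}(P-1,1/2)<n\}=o(1)$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:beyond} and Proposition~\ref{prop:upper}, the capacity for exact storage
lies between $(8/7-o(1))n$ and $(2+o(1))n$. The upper bound holds even when spurious memories
are allowed. Forbidding all of them thus costs at most a factor $7/4+o(1)$ in capacity.
\end{remark}

\paragraph{Concluding Remarks.}
We have not determined the constant between $8/7$ and $2$, and our constants $\rho$ are very
small. It also remains open whether one symmetric network with fixed thresholds can store
$\Omega(n)$ patterns exactly and correct $\Omega(n)$ errors. Our results obtain this
combination either by switching the thresholds once or by giving up symmetry.

\begin{appendices}
\section{Detailed Proofs}\label{app}

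\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For $\lambda\in(0,1]$ let $R=(I+\Xi\Xi^T/(\lambda n))^{-1}$, so that $0\preceq R\preceq I$.
On the event of Fact~\ref{fact:sv} we have $\Norm{R-Q}\le\lambda/\sigma^2$ and
$\operatorname{tr}Q=\beta n$. The law of $\Xi$ is invariant under signed permutations of the
rows, so $\E R=\beta_\lambda I$ for a scalar $\beta_\lambda$.

\emph{One vector.} Fix a unit vector $z$. Let $R_\mu$ be defined like $R$ but without column
$\mu$, and put $v=R_\mu z$. Then $\Norm v\le1$ and $v$ is independent of $\xi^\mu$. By the
Sherman--Morrison formula,
\[
0\le z^TR_\mu z-z^TRz\le\frac{(v^T\xi^\mu)^2}{\lambda n}.
\]
Let $\E_\mu$ denote expectation given the first $\mu$ columns, and let
$Z_\mu=\frac{\lambda n}4(\E_\mu-\E_{\mu-1})z^TRz$. Since $(\E_\mu-\E_{\mu-1})z^TR_\mu z=0$, we
have $|Z_\mu|\le\frac14\E_\mu(v^T\xi^\mu)^2+\frac14$. The subgaussian bound
$\E_{\xi^\mu}e^{(v^T\xi^\mu)^2/4}\le\sqrt2$ and Jensen's inequality give
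$\E_{\mu-1}e^{|Z_\mu|}\le\sqrt2\,e^{1/4}<2$. Expanding the exponential yields
$\E_{\mu-1}e^{\theta Z_\mu}\le1+\theta^2$ for $|\theta|\le1$. For $t\le1$, Chernoff's method
with $\theta=\lambda t/8$ and $P\le n$ gives
\begin{equation}\label{eq:conc}
\Pr\{|z^TRz-\beta_\lambda|>t\}\le2\exp(-n\lambda^2t^2/64).
\end{equation}
For $t>1$ this is trivial.

\emph{All sparse vectors.} Fix $s\in[n]$ and take $\lambda=(s/n)^{1/5}$. For each $T$ of size
$s$, choose a $1/4$-net of the unit sphere of $\R^T$ with at most $9^s$ points. Together these
nets have at most $(9en/s)^s\le e^{4n\lambda^4}$ points. By \eqref{eq:conc} with $t=18\lambda$,
\[
\Norm{R_{TT}-\beta_\lambda I}\le36\lambda\qquad\text{for all $T$ of size $s$},
\]
except with probability $2e^{-n\lambda^4}\le2e^{-n^{1/5}}$. Take a union bound over $s$.
Averaging the diagonal entries gives $|\operatorname{tr}R/n-\beta_\lambda|\le36\lambda$, so
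$|\beta-\beta_\lambda|\le36\lambda+\lambda/\sigma^2$. Hence
$\Norm{Q_{TT}-\beta I}\le B_0\lambda$. The same bound holds for the diagonal part
$D_{TT}-\beta I$, which gives the bound on $S_{TT}$.

\emph{The antisymmetric part.} Given $Q$ and unit vectors $y,z$, the variable $y^TAz$ is
centered Gaussian with variance at most $1/n$. It exceeds $5\lambda^2$ in absolute value with
probability at most $2e^{-12.5n\lambda^4}$. There are at most $e^{8n\lambda^4}$ pairs of net
points. So w.h.p.\ $\Norm{A_{TT}}\le10\lambda^2\le10\lambda$ for all $s$ and $T$. The same
argument with $I$ in place of $Q$, and $T=[n]$, bounds $\Norm G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\xi$ be a memory nearest to $x$. If $d(x,\xi)\le\delta_0n$, then \eqref{eq:near} gives
$x^TQx=(x-\xi)^TQ(x-\xi)\ge3(1-\alpha)d(x,\xi)$. It remains to find $\varepsilon>0$ such that
w.h.p.\ $\Norm{Qx}>\varepsilon\sqrt n$ whenever $d(x,\M)>\delta_0n$.

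Suppose that such a state has $\Norm{Qx}\le\varepsilon\sqrt n$, where
$\varepsilon\le\sqrt{\delta_0}$. Write $x-Qx=\Xi a$. Then $\Norm{\Xi a}\le\sqrt n$, and
$\Norm{\Xi a\pm\xi^\mu}\ge\sqrt{\delta_0n}$ for all $\mu$ and both signs. Put
$\theta=\sqrt{\delta_0}/4$. By Fact~\ref{fact:sv}, $a$ belongs to the deterministic set
\[
K=\{a\in\R^P:\ \Norm a\le1/\sigma,\ \ \Norm{a\pm e_\mu}\ge2\theta
\text{ for all $\mu$ and both signs}\}.
\]
Let $F(a)$ be the Euclidean distance from $\Xi a$ to $\{-1,1\}^n$, so that
$F(a)^2=\sum_i(|(\Xi a)_i|-1)^2$. Our vector has $F(a)\le\varepsilon\sqrt n$. It therefore
suffices to prove that w.h.p.\ $F>\varepsilon\sqrt n$ on $K$. On the event of
Fact~\ref{fact:sv}, $F$ is $2\sqrt n$-Lipschitz.

\emph{One vector.} Fix $a\in K$ and let $Z=(\Xi a)_1^2-1$. Then
\[
\E Z^2=(\Norm a^2-1)^2+2(\Norm a^4-\Norm a_4^4)
\ge(\Norm a^2-1)^2+2\Norm a^2(\Norm a^2-\Norm a_\infty^2).
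\]
Suppose that $\E Z^2\le\theta^2$. Then $|\Norm a^2-1|\le\theta\le1/4$ and
$\Norm a^2-\Norm a_\infty^2\le\theta^2$. It follows that
$|\Norm a_\infty-1|\le\theta+\theta^2$, so $a$ is at distance less than $2\theta$ from some
$\pm e_\mu$. This is excluded, and hence $\E Z^2>\theta^2$.

Since $Z$ has degree two, Bonami's inequality gives $\E Z^4\le81(\E Z^2)^2$. By the
Paley--Zygmund inequality, $|Z|>\theta/2$ with probability at least $p=1/144$. In that case
$||(\Xi a)_1|-1|>\theta/6$. The rows are independent, so with $t=(\theta/6)\sqrt{p/2}$
Chernoff's bound gives
\begin{equation}\label{eq:one}
\Pr\{F(a)<t\sqrt n\}\le e^{-pn/8}.
\end{equation}

\emph{Nearly sparse vectors.} Let $r=t/16$. Let $K_1$ consist of the points of $K$ that are
within distance $r$ of a vector with at most $\eta n$ nonzero entries. Such sparse vectors may
be taken of norm at most $1/\sigma$, and these have an $r$-net of size at most
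$\big(\frac e\eta(1+\frac2{\sigma r})\big)^{\eta n}$. Hence $K_1$ contains a $4r$-net of itself
of at most that size. Fix $\eta>0$ so small that the size is at most $e^{pn/16}$. By
\eqref{eq:one} and the Lipschitz bound, w.h.p.\ $F\ge t\sqrt n-8r\sqrt n=t\sqrt n/2$ on $K_1$.

\emph{Spread vectors.} Let $a\in K\setminus K_1$ and
$J=\{\mu:|a_\mu|\le1/(\sigma\sqrt{\eta n})\}$. At most $\eta n$ indices lie outside $J$, so
$\Norm{a_J}>r$. Condition on the columns outside $J$ and apply the Berry--Esseen theorem. For
every fixed $\omega>0$ and all large $n$, uniformly in $a$,
\[
\Pr\{\,||(\Xi a)_1|-1|\le\omega\,\}\le\frac{4\omega}{r\sqrt{2\pi}}+O(n^{-1/2})\le\frac{2\omega}r .
\]
Put $\alpha'=(1+\alpha)/2$ and $\omega=3\varepsilon/\sqrt{1-\alpha'}$. If
$F(a)\le3\varepsilon\sqrt n$, then at least $\alpha'n$ rows satisfy
$||(\Xi a)_i|-1|\le\omega$. For small $\varepsilon$, this has probability at most
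$2^n(2\omega/r)^{\alpha'n}$. The set $K\setminus K_1$ contains an $\varepsilon$-net of itself of
size at most $(1+2/(\sigma\varepsilon))^{\alpha n}$. The product of these two bounds is at most
$(C\varepsilon^{\alpha'-\alpha})^n$, with $C$ independent of $\varepsilon$. It tends to zero for
a small enough constant $\varepsilon<\min\{t/2,\sqrt{\delta_0}\}$. By the Lipschitz bound,
w.h.p.\ $F>\varepsilon\sqrt n$ on $K\setminus K_1$.

The lemma follows with $c_1=\min\{\varepsilon^2,3(1-\alpha)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basin}]
For an ordered set $U$, let $W^<_U$ be the strictly lower triangular part of $W_{UU}$. Let
$\phi_j$ be the largest value of $\Norm{W_U^<}$ over ordered sets of size at most $2^j$.
Splitting $U$ into two consecutive halves gives $\phi_j\le\phi_{j-1}+B(2^j/n)^{1/5}$, with
$\phi_0=0$. Summing the geometric series gives $\phi_j\le8B(2^j/n)^{1/5}$.

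By Lemma~\ref{lem:margin}, the memories are fixed points of the perturbed network. Let $x$
differ from $\xi\in\M$ on a set $T$ of size $s\ge1$, and put $z=x-\xi$. Call neuron $i$
\emph{wrong} when its state is $-\xi_i$. Suppose that at least $k=\lfloor s/2\rfloor+1$ neurons
are wrong after a round. Let $J$ be the first $k$ of them in the update order, or any $k$ of
them if the update is simultaneous. Let $U=T\cup J$, listed in the update order, so that
$|U|\le2s$.

Let $x^{(i)}$ be the state that neuron $i\in J$ sees when it is updated. The neuron is wrong
afterwards, so its perturbed field times $\xi_i$ is at most zero. Thus
$\xi_ih_i(x^{(i)})\le\gamma/2$. Since $\xi_ih_i(\xi)\ge\gamma$,
\[
-\xi_i\big(W(x^{(i)}-\xi)\big)_i\ge\gamma/2\qquad(i\in J).
\]
A neuron outside $T$ that flips is wrong for the rest of the round. So only neurons of $U$ flip
before the last neuron of $J$ is updated. Let $\Delta\in\{0,\pm2\}^U$ record the changes of the
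neurons of $U$ during the sweep, and let $\Delta=0$ for a simultaneous update. Then
$(W(x^{(i)}-\xi))_i=(W_{UU}z_U+W_U^<\Delta)_i$ for $i\in J$. Sum over $J$, and note that there
is a power of two between $2s$ and $4s$. This gives
\[
\frac{k\gamma}2\le\sqrt k\,B(4s/n)^{1/5}\big(2\sqrt s+16\sqrt{2s}\big)<36\,kB(4s/n)^{1/5},
\]
where we used $s<2k$. Hence $\gamma<100B(s/n)^{1/5}$, that is, $s>(\gamma/(100B))^5n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Condition on patterns for which Fact~\ref{fact:sv} holds. The population second moment is
$\Sigma=\tau^2\Xi\Xi^T/P+(1-\tau^2)I$, and $\Norm\Sigma\le5n/P$. Its bottom eigenspace is the
range of $Q$, and is separated from the rest of the spectrum by at least $g=\tau^2\sigma^2n/P$.
Put $\varepsilon=\kappa/(8+80L)$ and $t=\varepsilon g/\sqrt n$. Each observation has squared
norm $n$. By the matrix Bernstein inequality \cite{tropp}, the empirical second moment satisfies
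\[
\Pr\{\Norm{\widehat\Sigma-\Sigma}>t\}
\le2n\exp\Big(-\frac{mt^2}{2n(\Norm\Sigma+t/3)}\Big)
\le2n\exp\Big(-\frac{m\varepsilon^2\tau^4\sigma^4}{11\,nP}\Big),
\]
which is $o(1)$ for large $C$. The Davis--Kahan theorem then gives
$\Norm{\widehat Q-Q}\le2t/g=2\varepsilon/\sqrt n$. Since $\Norm G\le10$, the two weight
matrices differ by at most $(2+20L)\,2\varepsilon/\sqrt n=\kappa/(2\sqrt n)$ in spectral norm.
Each row therefore differs by at most $\kappa/2$ in $\ell_1$ norm, and Theorem~\ref{thm:main}
applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For fixed vectors, let $\pi(Y;v_1,\dots,v_N)$ be the fraction of label vectors $y$ that are
realized by some $f\in Y$. It equals $1$ if $N=0$, and $0$ if $v_1\perp Y$. Otherwise, consider
a realizable labeling of $v_2,\dots,v_N$. It extends to both labels of $v_1$ if it is realizable
in $Y\cap v_1^\perp$, and to exactly one label if not. Hence
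\[
\pi(Y;v_1,\dots,v_N)=\tfrac12\,\pi(Y;v_2,\dots,v_N)+\tfrac12\,\pi(Y\cap v_1^\perp;v_2,\dots,v_N).
\]
So $\pi$ is the survival probability of the following process. Start from $Y_0=Y$. At step $j$,
die if $v_j\perp Y_{j-1}$. Otherwise toss a fair coin, and set $Y_j=Y_{j-1}\cap v_j^\perp$ on
heads and $Y_j=Y_{j-1}$ on tails.

Now let the vectors be random. A subspace of dimension $l$ contains at most $2^l$ sign vectors,
and $v_j$ is independent of $Y_{j-1}$. Death at step $j$ thus has conditional probability at
most $2^{-\dim Y_{j-1}}$. By Hoeffding's inequality, there are at most $N/2+\varepsilon k/2$
heads, except with probability $e^{-\varepsilon^2k/6}$. In that case every dimension is at least
$\varepsilon k/2$. The failure probability is therefore at most
$e^{-\varepsilon^2k/6}+N2^{-\varepsilon k/2}$.
\end{proof}
\end{appendices}
\end{document}
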